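# The Price of Mixing: Optimal Agnostic Learning of Mixture Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures are the standard way to build rich classes of distributions from simple ones. However, the known methods for learning them agnostically in total variation lose either in the approximation factor or in the sample size. In this paper, we determine both quantities for mixtures of $k\ge2$ densities from a base class whose pseudo-dimension or Yatracos dimension is $d$. We show that the factor $2$ is achievable with $O((kd\log(k/\epsilon)+\log(1/\delta))/\epsilon^2)$ samples, even though the mixture class may have infinite dimension. Neither the factor nor the sample size can be improved in general. For mixtures of $k$ Gaussians in $\mathbb R^D$, this lowers the best known factor with $\tilde O(kD^2/\epsilon^2)$ samples from $6$ to the optimal value $2$. The proof reduces the mixture class to a short list of candidates with no multiplicative loss. We also show that if the base class is only known to be learnable from $O(d/\epsilon^2)$ samples, then the worst-case realizable sample complexity of its mixtures is $\tilde\Theta(kd/\epsilon^3)$.

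## 1 Introduction

Mixture models are used whenever data come from several sources, and they are rarely exactly correct. A useful guarantee should therefore be *agnostic*: it should compare the learned distribution with the best mixture and assume nothing about the data. Such a guarantee has two parameters, the sample size and the approximation factor. More data reduce the additive error, but they do not reduce the factor.

For finite classes both parameters are understood. The optimal factor is $2$, and logarithmically many samples suffice (Bousquet et al., 2019; 2021; Aamand et al., 2026). Bousquet et al. (2019) asked whether the factor $2$ extends to infinite classes, and proposed finite Yatracos dimension as a sufficient condition. That condition is poorly suited to mixtures. The dimension can become infinite as soon as two components are mixed (Example 1). For mixtures of $k$ Gaussians in $\mathbb R^D$, the standard bound on it is $O(k^4D^4)$, far above the number of parameters (see Ashtiani et al., 2020).

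Two methods avoid this dimension, each at a cost. The general reduction of Ashtiani et al. (2018) triples the factor of the base learner and multiplies its sample size by $\tilde O(k/\epsilon^2)$. The method of Ashtiani et al. (2020) learns Gaussian mixtures from $\tilde O(kD^2/\epsilon^2)$ samples. It requires a robust compression scheme for the base class, and its factor, as improved by Bousquet et al. (2021), is $6$. To our knowledge, it has remained open which of these losses are necessary.

We work in the following setting. Let $\mathcal F$ be a *base class* of probability densities $f:\mathcal X\to[0,\infty)$ with respect to a $\sigma$-finite measure $\mu$. We identify a density with its distribution. The class of $k$-mixtures is
$$\mathcal F_k=\Big\{\sum_{j=1}^k w_jf_j:\ f_j\in\mathcal F,\ w_j\ge0,\ \sum_j w_j=1\Big\}.$$
A possibly randomized learner receives $n$ i.i.d. examples from an unknown distribution $p$ and outputs a distribution $\hat p$. It learns a class $\mathcal G$ *with factor $\alpha$* if, for every $p$,
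$$\Pr\big[\mathsf{TV}(p,\hat p)\le\alpha\cdot\mathsf{opt}+\epsilon\big]\ge1-\delta,\qquad\text{where }\mathsf{opt}=\inf_{g\in\mathcal G}\mathsf{TV}(p,g).\tag{1}$$
Here $\mathsf{TV}(p,g)=\sup_A\,(p(A)-g(A))$, and $p$ need not have a density. In the *realizable* case, (1) is required only for $p\in\mathcal G$. We study the following question:

> *What does passing from $\mathcal F$ to $\mathcal F_k$ cost, in approximation factor and in sample size?*

**Proper and improper learners.** A learner is *proper* if its output belongs to the class. Even for finite classes, the best general factor is $3$ for proper learners and $2$ for improper ones (Bousquet et al., 2019). Our main upper bound gives both factors, and our lower bounds apply to all learners.

Our contributions are as follows.

- **Mixing costs nothing in the factor.** If $\mathcal F$ has dimension $d$, then $\mathcal F_k$ is learnable with factor $2$ from $O((kd\log(k/\epsilon)+\log(1/\delta))/\epsilon^2)$ examples (Theorem 4). The reduction of Ashtiani et al. (2018) gives factor $9$ with $\tilde O(kd/\epsilon^4)$ examples. No factor below $2$ is possible, even for mixtures of two univariate Gaussians (Theorem 1).

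- **Mixing costs $k\log(k/\epsilon)$ in the sample size.** There is a base class of dimension $O(d)$ for which the bound above is tight in all parameters, even in the realizable case (Theorem 5).

- **Without a dimension bound, the cost is $\tilde\Theta(k/\epsilon)$.** Some classes are agnostically learnable from $O(d/\epsilon^2)$ examples while their mixtures require $\Omega(kd/\epsilon^3)$ (Theorem 2). A new black-box reduction matches this in the realizable case, up to logarithmic factors (Theorem 6).

**Interpretation.** The main step is Theorem 3, which finds a list of $(k/\epsilon)^{O(kd)}$ mixtures, one of them within $\mathsf{opt}+\epsilon$ of $p$. This holds however large $\mathsf{opt}$ is, and with no bound on the locations, scales or condition numbers of the components. The whole factor of $2$ is thus paid in the last step, when the learner must turn finitely many candidates into one answer. Our results are statistical, and the learners are not computationally efficient.

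### 1.1 Related work

The minimum distance method of Yatracos (1985) gives factor $3$ for classes of finite Yatracos dimension; see Devroye & Lugosi (2001). Ashtiani & Mehrabian (2018) survey the techniques used for mixtures. Learning mixtures through lists of candidates is an established approach (Ashtiani et al., 2018; 2020; Aden-Ali et al., 2021), and Ben-David et al. (2023a) relate such lists to compression and privacy. The new feature of our list is that it loses no constant factor in $\mathsf{opt}$.

The closest sample complexity result is due to Lecestre (2023). It is an oracle inequality in Hellinger distance for mixtures over classes of finite pseudo-dimension, and it already yields the realizable case of Theorem 4 for such classes. When converted to total variation, it gives an error of order $\sqrt{\mathsf{opt}}$, and hence no constant factor. Compton & Li (2026) also study Gaussian mixtures in Hellinger distance.

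Our upper bound uses the approximately stable committees of Jiang et al. (2020) and the packing bound of Haussler (1995). Theorem 1 hides a random support behind the birthday paradox, a technique used by Chan et al. (2014) for histograms and by Wu et al. (2024) for hallucination rates.

## 2 Preliminaries

Throughout, $k\ge2$, $d\ge1$ and $\epsilon,\delta\in(0,1/2]$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. To avoid measurability issues, we take $\mathcal F$ to be countable. A class that is separable in total variation, such as any class of Lebesgue densities on $\mathbb R^D$, can be replaced by a countable dense subclass. This does not change $\mathsf{opt}$ or increase the following dimensions.

The *Yatracos dimension* $\mathsf Y(\mathcal F)$ is the VC-dimension of the *Yatracos sets* $\{x:f(x)>f'(x)\}$, where $f,f'\in\mathcal F$. The *pseudo-dimension* $\mathsf{Pdim}(\mathcal F)$ is the VC-dimension of the subgraphs $\{(x,t):t<f(x)\}$, where $f\in\mathcal F$. Writing $t\le f(x)$ gives the same dimension. The next lemma lets us prove upper bounds for pseudo-dimension only.

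**Lemma 1.** *If $\mathsf Y(\mathcal F)\le d$, then $\mathsf{Pdim}(\mathcal F)\le210d$.*

*Proof.* Suppose that $(x_1,t_1),\dots,(x_r,t_r)$ are shattered, with $r\ge d$. For each $\sigma\in\{0,1\}^r$ choose $f_\sigma$ such that $f_\sigma(x_i)>t_i$ exactly when $\sigma_i=1$. Draw $\sigma,\tau$ independently and uniformly, and let $b_i=1\{f_\sigma(x_i)>f_\tau(x_i)\}$.

If $\sigma_i\ne\tau_i$, then $b_i=\sigma_i$. Given $\sigma_i=\tau_i=0$, symmetry shows that $b_i=0$ with probability at least $1/2$. Hence $b$ and $\sigma$ agree in at least $5r/8$ coordinates in expectation.

The vector $b$ is one of the $S$ traces of the Yatracos sets on $x_1,\dots,x_r$. By the sub-Gaussian maximal inequality, the largest agreement of $\sigma$ with $S$ fixed vectors has expectation at most $r/2+\sqrt{r\ln(S)/2}$. With Sauer's lemma, this gives $r/32\le\ln S\le d\ln(er/d)$, and so $r\le210d$. ∎

We use three known results. The proper part of the first is due to Yatracos (1985). Its improper part appears in Aamand et al. (2026); see also Zou (2026) and Kale et al. (2026). For completeness, Appendix A proves the improper part in our setting.

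**Fact 1 (Hypothesis selection).** *Every class of $N$ densities is learnable with factor $2$, and properly with factor $3$, from $O(\log(N/\delta)/\epsilon^2)$ examples.*

**Fact 2 (Relative deviations; see Boucheron et al., 2005, Theorem 5.1).** *Let $\mathcal A$ be a countable family of sets with at most $S$ traces on any $2n$ points. Let $P_n$ be the empirical measure of $n$ i.i.d. draws from $P$, and put $\gamma=4\ln(8S/\delta)/n$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $P(A)\le2P_n(A)+\gamma$ and $P_n(A)\le2P(A)+\gamma$.*

**Fact 3 (Haussler, 1995).** *Let $\mathcal A$ have VC-dimension at most $d$, let $P$ be a probability measure, and let $\gamma\in(0,1]$. There is a subfamily of at most $e(d+1)(2e/\gamma)^d$ sets such that every $A\in\mathcal A$ satisfies $P(A\triangle A')\le\gamma$ for some $A'$ in the subfamily.*

Our sample size lower bounds use the following standard consequence of Fano's inequality (see Tsybakov, 2009).

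**Lemma 2.** *Let $T\ge256$, and let $\{g_v:v\in[T]^B\}$ and $u$ be distributions with $\chi^2(g_v\|u)\le\beta$ for all $v$. Suppose that $\mathsf{TV}(g_v,g_{v'})>2\epsilon$ whenever $v,v'$ differ in at least $B/2$ coordinates. Then learning $\{g_v\}$ in the realizable case with $\delta\le1/4$ requires $n\ge B\ln(T)/(16\beta)$.*

*Proof.* At most $2^BT^{B/2}$ words lie within distance $B/2$ of a given word. A greedy choice therefore gives $N\ge T^{B/4}\ge4$ words at pairwise distance at least $B/2$. A successful learner identifies which of them generated the sample. The mutual information between a uniformly chosen word and the sample is at most $n\beta$. Fano's inequality gives $n\beta\ge\frac34\ln N-\ln2\ge\frac14\ln N$. ∎

Finally, we fix a discretization of the weights. Let $\mathcal W$ be the set of probability vectors in $\mathbb R^k$ whose entries are multiples of $1/\lceil k/\epsilon\rceil$. Every probability vector is within $\ell_1$-distance $\epsilon$ of $\mathcal W$. For finite $\mathcal N\subset\mathcal F$, let $\mathsf{Mix}(\mathcal N)$ be the set of mixtures with components in $\mathcal N$ and weights in $\mathcal W$. Then
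$$\ln|\mathsf{Mix}(\mathcal N)|\le k\ln|\mathcal N|+k\ln(3k/\epsilon).\tag{2}$$
A component of a mixture is *heavy* if its weight is at least $\epsilon/k$, and *light* otherwise. The light components have total weight at most $\epsilon$.

## 3 Impossibility Results

We first show that factors below $2$ are impossible for every continuous base class that contains well separated pairs.

**Theorem 1 (No factor below 2).** *Suppose that the members of $\mathcal F$ are atomless and that $\sup_{f,f'\in\mathcal F}\mathsf{TV}(f,f')=1$. For every $\alpha\in[1,2)$ there is $\epsilon>0$ such that no finite sample size suffices to learn $\mathcal F_k$ with factor $\alpha$ and $\delta=1/3$.*

*Proof.* Choose $0<s<\min\{1/2,2-\alpha\}$. Then choose $\eta\in(0,s)$ and $\epsilon>0$ so small that
$$\alpha(s+2\eta)+2\epsilon<s+s(1-\eta)(1-s-\eta).\tag{3}$$
Take $f_0,f_1\in\mathcal F$ and a set $A$ with $f_0(A^c)\le\eta$ and $f_1(A)\le\eta$. The mixture $g=(1-s)f_0+sf_1$ satisfies $s(1-\eta)\le g(A^c)\le s+\eta$.

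Partition $A$ and $A^c$ into finitely many cells of $g$-mass at most $1/N$. Let $Z$ be a random function that is constant on each cell and independent across cells, as follows.

1. On a cell of $A$, it equals $1/(1-s)$ with probability $1-s$, and $0$ otherwise.
2. On a cell of $A^c$, it equals $1/\eta$ with probability $\eta$, and $0$ otherwise.

Put $W=\int gZ\,d\mu$ and $p=gZ/W$, with $p=g$ if $W=0$. As $N\to\infty$, Chebyshev's inequality gives the following limits in probability:
$$W\to1,\qquad\int_{A^c}gZ\,d\mu\to g(A^c),\qquad g(Z=0)\to s+(1-s-\eta)\,g(A^c).$$
If $W>0$, then $\mathsf{TV}(p,g)\ge g(Z=0)$. On $A$ we have $gZ\le f_0+f_1$, and hence
$$\mathsf{opt}\le\int(p-f_0)_+\,d\mu\le|W-1|+\eta+\int_{A^c}gZ\,d\mu.$$
By (3), with probability tending to $1$,
$$\mathsf{TV}(p,g)>\alpha\cdot\mathsf{opt}+2\epsilon.\tag{4}$$

Suppose that a learner succeeds with $n$ examples. Since $g\in\mathcal F_k$, on a sample from $g$ it satisfies $\mathsf{TV}(\hat p,g)\le\epsilon$ with probability at least $2/3$. The functions $\mathbb E[(gZ)^{\otimes n}]$ and $g^{\otimes n}$ agree on samples whose points lie in distinct cells. Such samples have $g^{\otimes n}$-mass at least $1-n^2/N$. Moreover, since $W\le1/\eta$,
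$$\mathbb E\,\|p^{\otimes n}-(gZ)^{\otimes n}\|_1=\mathbb E\,|1-W^n|\to0.$$
So on a sample from the random $p$, we still have $\mathsf{TV}(\hat p,g)\le\epsilon$ with probability at least $2/3-o(1)$. If this and (4) both hold, the learner fails. For large $N$, some realization of $p$ therefore has failure probability above $1/3$, a contradiction. ∎

One might hope that a mixture of $k$ components never needs much more than $k$ times the data needed for one. This is false, because mixing can erase the information that made the components easy to learn.

**Theorem 2 (Mixing can cost a power of $\epsilon$).** *For every $d$ there is a class $\mathcal F$ such that:*

1. *for all $\epsilon,\delta$, it is properly learnable with factor $21$ from $O((d+\log(1/\delta))/\epsilon^2)$ examples;*
2. *for all $k\ge2$, $\epsilon\le1/160$ and $\delta\le1/4$, learning $\mathcal F_k$ in the realizable case requires $\Omega(kd/\epsilon^3)$ examples.*

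*Proof.* For each scale $t\in\{2^{-3},2^{-4},\dots\}$, let $T=2^{d/t}$ and take countably many copies of $\{\pm1\}^T\times\{-1,0,1\}$. We call these copies *regions*, and the domain is their disjoint union. A region of scale $t$ carries one distribution $f_{v,s}$ for each $v\in[T]$ and $s\in\{\pm1\}$:

- with probability $t$, output $(\omega,s\omega_v)$ with $\omega$ uniform;
- otherwise, output $(\omega,0)$, where $\omega$ has density $1+t\omega_v$ relative to the uniform distribution.

Any two distributions in the region are within distance $2t$. The set $A_{v,s}=\{(\omega,z):z=s\omega_v\}$ has mass $t$ under $f_{v,s}$, and mass at most $t/2$ under every other distribution of the region.

For part 1, the learner finds the region with the most examples. It returns the $f_{v,s}$ in that region for which $A_{v,s}$ contains the most examples. Fix $f^*\in\mathcal F$ with $\eta:=\mathsf{TV}(p,f^*)\le\mathsf{opt}+\epsilon$. If $\eta>1/4$, any output has error at most $4\eta$. Otherwise, the learner finds the region of $f^*$ except with probability $e^{-n/8}$. Let $t$ be the scale of that region.

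If $t\le\max\{10\eta,\epsilon/2\}$, any output in the region has error at most $\eta+2t\le21\eta+\epsilon$. If not, the set associated with $f^*$ has $p$-mass at least $0.9t$, and each of the others has $p$-mass at most $0.6t$. By Chernoff's bound, the learner then selects $f^*$ except with probability $2Te^{-\Omega(nt)}$. Since $\ln T\le d/t$ and $t>\epsilon/2$, the stated sample size suffices. Rescaling $\epsilon$ proves part 1.

For part 2, take the scale $t\in[10\epsilon,20\epsilon)$ and $B=\lfloor k/2\rfloor$ regions of that scale. For $v\in[T]^B$, let $g_v$ give weight $1/(2B)$ to each of $f_{v_j,+1}$ and $f_{v_j,-1}$ in the $j$-th region. Averaging over the two signs makes the part of $g_v$ on $\{z\ne0\}$ independent of $v$.

Let $u$ be obtained from $g_v$ by replacing each density $1+t\omega_{v_j}$ with $1$. Then $\chi^2(g_v\|u)\le t^2$. If $v,v'$ differ in at least $B/2$ coordinates, then $\mathsf{TV}(g_v,g_{v'})\ge(1-t)t/4>2\epsilon$. Lemma 2 gives $n=\Omega(Bd/t^3)$. ∎

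## 4 Learning Mixtures via Finite Lists

By Theorem 2, learnability of the base class does not suffice for the rate $1/\epsilon^2$. We now show that a dimension bound does suffice, up to a necessary logarithm. We then return to general base classes. In both cases, the learner builds a finite list and applies Fact 1.

### 4.1 The finite dimension case

A class of finite dimension need not have a finite cover, as the Gaussians show. It does have one after truncation by an integrable function $M$, and the log-size of this cover depends only logarithmically on $\int M\,d\mu$. We will learn an *envelope* $M$ that lies above a nearly optimal mixture on almost all of the data which that mixture explains.

To construct $M$, regard each example as a voter who prefers mixtures that give it higher density. We need a small committee of mixtures such that few voters prefer any given outsider to the entire committee. The following lemma and its halving argument are due to Jiang et al. (2020), up to the constant.

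**Lemma 3 (Stable committees).** *Let $V\subset\mathbb R^n$ be finite and nonempty. There is a nonempty $U\subset V$ with $|U|\le50/\epsilon$ such that every $v\in V$ satisfies $v_i>\max_{u\in U}u_i$ for at most $\epsilon n$ indices $i$.*

*Proof.* Fix $I\subset[n]$ and an integer $r\ge1$. Consider the game in which each of $r+1$ players picks a vector from $V$. A player is paid the number of $i\in I$ at which its vector is strictly larger than all the others. This game has a symmetric equilibrium $\lambda$ (Nash, 1951). The payoffs sum to at most $|I|$, so
$$\sum_{i\in I}\lambda\{u:u_i<v_i\}^r\le\frac{|I|}{r+1}\qquad\text{for all }v\in V.\tag{5}$$

Draw $r$ vectors independently from $\lambda$, and let $b$ be their coordinatewise maximum. The distribution function of $b_i$ is $G_i(y)=\lambda\{u:u_i\le y\}^r$. Call $i$ *settled* if $G_i(b_i)\ge1/2$. This has probability at least $1/2$, so some draw settles at least half of $I$. If $i$ is settled and $v_i>b_i$, then the $i$-th term of (5) is at least $1/2$. Hence each $v$ exceeds $b$ on at most $2|I|/(r+1)$ settled indices.

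Apply this step in rounds $j=0,\dots,J-1$, where $J=\lceil\log_2(2/\epsilon)\rceil$. In round $j$, let $I$ be the set of indices not yet settled, so that $|I|\le2^{-j}n$, and take $r=\lceil(16/\epsilon)(2/3)^j\rceil$. Let $U$ consist of all the chosen vectors. Then $|U|\le48/\epsilon+J\le50/\epsilon$. Each $v$ exceeds all of $U$ on at most
$$2^{-J}n+\sum_{j\ge0}\frac{\epsilon n}{8}\Big(\frac34\Big)^j\le\epsilon n$$
indices. ∎

For infinite classes a stable committee need not exist. For instance, Gaussian densities can be arbitrarily large on all the examples that lie in one hyperplane. We therefore allow an exceptional set of indices. Put $R=k\lfloor50/\epsilon\rfloor$, and let $\mathcal G\subset\mathcal F_k$ be the countable set of mixtures with rational weights.

**Definition 1.** Fix $x_1,\dots,x_n\in\mathcal X$. A set $I\subset[n]$ is *spiked* if, for every $L>0$, there are $h_1,\dots,h_R\in\mathcal F$ with $\max_rh_r(x_i)>L$ for all $i\in I$. An *envelope* is a function $M=2\max_{r\le R}f_r$, with $f_r\in\mathcal F$, for which some spiked set $I$ satisfies
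$$\big|\{i\notin I:g(x_i)>M(x_i)\}\big|\le\epsilon n\qquad\text{for all }g\in\mathcal G.$$

**Lemma 4.** *Every sample has an envelope.*

*Proof.* Enumerate $\mathcal G$. Apply Lemma 3 to the vectors $(g(x_i))_{i\le n}$ of its first $m$ members, and let $u^m$ be the coordinatewise maximum of the resulting committee. Pass to a subsequence along which $u^m$ converges to some $u\in[0,\infty]^n$. Every $g\in\mathcal G$ satisfies $g(x_i)>u_i$ for at most $\epsilon n$ indices, because these strict inequalities persist for $u^m$ when $m$ is large.

A mixture is at most the maximum of its components. So each $u^m$ is bounded, on the sample, by the maximum of $R$ members of $\mathcal F$. It follows that $I=\{i:u_i=\infty\}$ is spiked. For large $m$ in the subsequence, we also have $2u^m_i\ge u_i$ for all $i\notin I$. The $R$ components of that committee define an envelope. ∎

The learner takes the first envelope in a fixed enumeration of $\mathcal F^R$, which is a measurable choice.

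**Theorem 3 (Lists with factor one).** *Let $\mathsf{Pdim}(\mathcal F)\le d$. From $O((kd\log(k/\epsilon)+\log(1/\delta))/\epsilon^2)$ examples of any distribution $p$, one can construct a list $\mathcal L\subset\mathcal F_k$ with $\ln|\mathcal L|=O(kd\log(k/\epsilon))$ such that, with probability at least $1-\delta$,*
$$\min_{g\in\mathcal L}\mathsf{TV}(p,g)\le\inf_{g\in\mathcal F_k}\mathsf{TV}(p,g)+\epsilon.$$

*Proof.* We prove the bound with $13\epsilon$ in place of $\epsilon$. Let $X_1,\dots,X_n$ be the sample, $M$ its envelope, and $I$ an associated spiked set.

*Step 1: the list.* Put $M'=kM/\epsilon$, so that $2\le\int M'd\mu\le100k^2/\epsilon^2$. Let $P$ be the product of $\mu$ and Lebesgue measure, restricted to $\{(x,t):0\le t<M'(x)\}$ and normalized. The symmetric difference of the subgraphs of $f$ and $f'$ has $P$-mass
$$\frac{\|f\wedge M'-f'\wedge M'\|_1}{\int M'd\mu}.$$
By Fact 3, there is $\mathcal N\subset\mathcal F$ of size at most $e(d+1)(200ek^2/\epsilon^3)^d$ such that every $f\in\mathcal F$ has some $f'\in\mathcal N$ with
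$$\|f\wedge M'-f'\wedge M'\|_1\le\epsilon.\tag{6}$$
Let $\mathcal L=\mathsf{Mix}(\mathcal N)$. The size bound follows from (2).

*Step 2: the envelope generalizes.* Fix $g^*\in\mathcal G$ with $\mathsf{TV}(p,g^*)\le\mathsf{opt}+\epsilon$, independently of the sample. Let $\nu$ be the largest measure that lies below both $p$ and $g^*$. Its total mass is $1-\mathsf{TV}(p,g^*)$.

For the analysis only, mark each $X_i$ as *clean*, independently, with probability $\frac{d\nu}{dp}(X_i)$. Then $\nu(A)$ is the probability that an example is clean and lies in $A$. Let $\nu_n(A)$ be the fraction of the $n$ examples with this property.

Let $\mathcal A$ consist of the sets
$$\Big\{g^*>2\max_{r\le R}h_r\Big\}\quad\text{and}\quad\Big\{\max_{r\le R}h_r>\frac R\epsilon\,g^*\Big\},\qquad h_1,\dots,h_R\in\mathcal F.$$
Each is an intersection or a union of $R$ sets that compare a member of $\mathcal F$ with a fixed function. By Sauer's lemma, $\mathcal A$ has at most $2(2en/d)^{dR}$ traces on $2n$ points. Apply Fact 2 to the marked examples. Since $R\le50k/\epsilon$, the stated sample size makes $\gamma\le\epsilon$. So with probability at least $1-\delta$,
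$$\nu(A)\le2\nu_n(A)+\epsilon\quad\text{and}\quad\nu_n(A)\le2\nu(A)+\epsilon\qquad\text{for all }A\in\mathcal A.\tag{7}$$
Assume (7) from now on.

We claim that $I$ contains at most $3\epsilon n$ clean indices. Since $I$ is spiked, some set $A=\{\max_rh_r>(R/\epsilon)g^*\}$ contains $X_i$ for every $i\in I$. This set satisfies
$$\nu(A)\le g^*(A)\le\frac\epsilon R\sum_{r\le R}\int h_r\,d\mu=\epsilon.$$
Thus $\nu_n(A)\le3\epsilon$ by (7), which proves the claim.

By Definition 1, $g^*$ exceeds $M$ on at most $\epsilon n$ indices outside $I$. Hence $\nu_n(g^*>M)\le4\epsilon$, and (7) gives
$$\nu(g^*>M)\le9\epsilon.\tag{8}$$

*Step 3: the list contains a good mixture.* Write $g^*=\sum_jw_jf_j^*$ and $E=\{g^*\le M\}$. Choose $f'_j\in\mathcal N$ for each $f^*_j$ as in (6), and choose $w'\in\mathcal W$ with $\|w-w'\|_1\le\epsilon$. Let $g'=\sum_jw'_jf'_j\in\mathcal L$.

If $f^*_j$ is heavy, then $f^*_j\le M'$ on $E$. Therefore $\int_E(f^*_j-f'_j)_+\,d\mu\le\epsilon$ by (6). The light components and the change of weights each contribute at most $\epsilon$, so
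$$\int_E(g^*-g')_+\,d\mu\le3\epsilon.$$
Combining this with (8), every measurable set $A$ satisfies
$$\begin{aligned}p(A)&\le(p-\nu)(\mathcal X)+\nu(E^c)+\nu(A\cap E)\\&\le\mathsf{TV}(p,g^*)+9\epsilon+g^*(A\cap E)\\&\le\mathsf{opt}+13\epsilon+g'(A).\end{aligned}$$
Hence $\mathsf{TV}(p,g')\le\mathsf{opt}+13\epsilon$. ∎

**Theorem 4 (Optimal learning of mixtures).** *If $\mathsf{Pdim}(\mathcal F)\le d$ or $\mathsf Y(\mathcal F)\le d$, then $\mathcal F_k$ is learnable with factor $2$, and properly with factor $3$, with sample size*
$$O\left(\frac{kd\log(k/\epsilon)+\log(1/\delta)}{\epsilon^2}\right).$$

*Proof.* By Lemma 1, $\mathsf{Pdim}(\mathcal F)=O(d)$ in either case. Apply Theorem 3, and then apply Fact 1 to $\mathcal L$ with fresh examples. Use the parameters $\epsilon/4$ and $\delta/2$ in both steps. ∎

**Corollary 1.** *Mixtures of $k\ge2$ nondegenerate Gaussians in $\mathbb R^D$ are learnable with factor $2$ from $O((kD^2\log(k/\epsilon)+\log(1/\delta))/\epsilon^2)$ examples. For diagonal covariances, $D^2$ can be replaced by $D$. In both cases, no factor below $2$ is achievable.*

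*Proof.* Gaussian log-densities lie in a vector space of dimension $(D+1)(D+2)/2$, or $2D+1$ in the diagonal case. The pseudo-dimension of a vector space of functions is its dimension, and exponentiation does not increase it. Now apply Theorems 4 and 1. ∎

The sample sizes in Corollary 1 are optimal up to logarithmic factors (Ashtiani et al., 2020). We next show that, over all base classes, even the logarithm in Theorem 4 is necessary.

**Theorem 5 (Matching lower bound).** *For every $d$ there is a class $\mathcal F$ with $\mathsf Y(\mathcal F)\le16d$ such that, for all $k\ge2$, $\epsilon\le10^{-5}$ and $\delta\le1/4$, learning $\mathcal F_k$ in the realizable case requires $\Omega((kd\log(k/\epsilon)+\log(1/\delta))/\epsilon^2)$ examples.*

*Proof.* We give two constructions on finite domains and then combine them.

*The term $\log(1/\epsilon)$.* For integers $\kappa,T$, take the domain $[\kappa]\times[d]\times\{\pm1\}\times\{\pm1\}^T$, with points $(j,b,s,\omega)$. Fixing $j$ gives a *region*, and fixing $(j,b,s)$ gives a *cell*. For $j\in[\kappa]$ and $v\in[T]^d$, define two distributions on region $j$ by their densities relative to the uniform distribution there:
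$$f^+_{j,v}=1+\frac{s(3v_b+\omega_{v_b})}{5T},\qquad f^-_{j,v}=1-\frac{3sv_b}{5T}.$$
Both are positive on the region. On each cell, the difference of any two such densities has constant sign. So every Yatracos set and every support is a union of cells from one region. These unions have VC-dimension at most $2d$.

Take $\kappa=\lfloor k/2\rfloor$ and $T=\lfloor1/(100\epsilon)\rfloor$, and put $a=1/(10T)\in[10\epsilon,20\epsilon]$. For $v\in[T]^{\kappa\times d}$ with rows $v_j$, let $g_v$ be the uniform mixture of the $2\kappa$ distributions $f^\pm_{j,v_j}$. Relative to the uniform distribution $u$ on the whole domain, its density is
$$1+a\,s\,\omega_{v_{j,b}}.\tag{9}$$
Hence $\chi^2(g_v\|u)=a^2$. If $v,v'$ differ in at least half of their entries, then $\mathsf{TV}(g_v,g_{v'})\ge a/4>2\epsilon$. Lemma 2 gives $n=\Omega(kd\log(1/\epsilon)/\epsilon^2)$.

Two such mixtures have Kullback–Leibler divergence at most $8a^2$. The Bretagnolle–Huber inequality (see Tsybakov, 2009) therefore also gives $n\ge\ln(1/(4\delta))/(8a^2)$.

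*The term $\log k$.* For a prime $q$, take $d$ disjoint copies of the affine plane $\mathbb F_q^2$. The class contains the uniform distribution $u$. For each choice of one line in every plane, it also contains the uniform distribution on the union of these $d$ lines.

Within one plane, every Yatracos set and every support is a difference of two lines, a line, the complement of a line, or the whole plane. Lines have at most $1+17+\binom{17}2=154$ traces on $17$ points. These sets therefore have at most $155^2<2^{17}$ traces there. A shattered set thus has at most $16$ points in each plane, and at most $16d$ points in total.

Take $\kappa=k-1$, a prime $q\in[256\kappa,512\kappa]$, and $a=10\epsilon$. For $v\in\mathbb F_q^{\kappa\times d}$, let $f_j$ use the line $y=jx+v_{j,b}$ in plane $b$. Put
$$h_v=\frac1\kappa\sum_{j=1}^\kappa f_j,\qquad g_v=(1-a)u+ah_v\in\mathcal F_k.$$
The indicators of two lines with different slopes are independent under the uniform distribution on their plane. Hence $\chi^2(g_v\|u)\le a^2q/\kappa\le512a^2$.

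If $v_{j,b}\ne v'_{j,b}$, the corresponding line of $v$ meets the support of $h_{v'}$ in at most $\kappa\le q/2$ points. So if $v,v'$ differ in at least half of their entries, $h_v$ puts mass at least $1/4$ outside that support. Then $\mathsf{TV}(g_v,g_{v'})\ge a/4>2\epsilon$, and Lemma 2 gives $n=\Omega(kd\log(k)/\epsilon^2)$.

*One class for all parameters.* Let $\mathcal F$ be the union of all these classes, over all $\kappa,T$ and $q$, placed on disjoint domains. For $f,f'$ on different domains, $\{f>f'\}$ is the support of $f$. Every Yatracos set therefore lies in one domain and is of a type considered above. Hence $\mathsf Y(\mathcal F)\le16d$. The largest of the three lower bounds has the claimed order. ∎

The same class shows why Theorem 4 cannot be proved by bounding the dimension of $\mathcal F_k$.

**Example 1.** In the first construction, take $\kappa=1$ and $T=2^r$. By (9), for each $t\in[T]$ some mixture of two components has relative density $1+a\omega_t$ on a fixed cell with $s=1$. Choose $\omega^1,\dots,\omega^r$ so that $(\omega_t^1,\dots,\omega_t^r)$ runs over all sign patterns as $t$ varies. These $r$ points are shattered with threshold $1$. Since $r$ is arbitrary, $\mathsf{Pdim}(\mathcal F_2)=\infty$. By Lemma 1, also $\mathsf Y(\mathcal F_2)=\infty$.

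### 4.2 The general case

We now assume only that the base class is learnable in the realizable case. This does not imply agnostic learnability with any factor (Ben-David et al., 2023b), so we consider realizable mixtures.

Let $m(t)\ge1$ be the sample size of a proper realizable learner for $\mathcal F$ with error $t$ and failure probability $1/4$. Properness costs at most a factor of two in the error, since the output can be replaced by a nearby member of $\mathcal F$.

The reduction of Ashtiani et al. (2018) guesses which component produced each example. We guess much less. Once a component is known up to error $t$, a sample from it can be simulated from the current estimate, except for about a fraction $t$ of the entries. Only those entries must be guessed.

**Theorem 6 (A black-box reduction).** *Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $\Lambda=\sum_{i=1}^J2^{-i}m(2^{-i})$. In the realizable case, $\mathcal F_k$ is learnable to error $7\epsilon$, with probability at least $1-\delta$, from $\tilde O(k\Lambda/\epsilon^2)$ examples. The notation hides factors polylogarithmic in $k,\Lambda,1/\epsilon$ and $1/\delta$. In particular, if $m(t)=O(d/t^2)$, then $\tilde O(kd/\epsilon^3)$ examples suffice.*

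*Proof.* Put
$$m_i=m(2^{-i}),\qquad b_i=\lceil32\cdot2^{-i}m_i\rceil,\qquad N_i=\lceil128\,m_ik/\epsilon\rceil,\qquad\rho=\lceil\log_2(2kJ/\delta)\rceil.$$
Let $\mathcal N_0$ consist of one arbitrary member of $\mathcal F$. For $i=1,\dots,J$, build $\mathcal N_i$ by $\rho$ independent trials. Each trial takes $N_i$ fresh examples from $p$ and fixes fresh random bits for the base learner. It then does the following for every $h\in\mathcal N_{i-1}$.

1. Simulate a sample $Y$ of size $m_i$ from $h$.
2. Form all sequences obtained by overwriting at most $b_i$ entries of $Y$ with some of the $N_i$ examples.
3. Run the base learner with error $2^{-i}$ on each sequence, and add its output to $\mathcal N_i$.

Fix a heavy component $f$ of $p$. Condition on $\mathcal N_{i-1}$, and suppose that some $h\in\mathcal N_{i-1}$ has $\tau:=\mathsf{TV}(f,h)\le2^{-i+1}$. This is automatic for $i=1$. We show that each trial finds a density within $2^{-i}$ of $f$ with probability at least $1/2$. If $\tau=0$, then $Y$ is already a sample from $f$, so assume $\tau>0$.

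For the analysis, discard each entry $y$ of $Y$ with probability $(1-f(y)/h(y))_+$. The number of discarded entries is $B\sim\mathrm{Bin}(m_i,\tau)$. Mark each fresh example $x$ as *usable* with probability
$$\frac\epsilon k\cdot\frac{(f-h)_+(x)}{p(x)},$$
which is at most $1$ because $f$ is heavy. The number of usable examples is $U\sim\mathrm{Bin}(N_i,\epsilon\tau/k)$. Given $U$, these examples are i.i.d. with density $(f-h)_+/\tau$.

Replace the discarded entries, in order, by the usable examples. If these run out, continue with independent draws from $(f-h)_+/\tau$. Since $f=(f\wedge h)+(f-h)_+$, the result is an i.i.d. sample from $f$. The base learner succeeds on it with probability at least $3/4$, and the trial forms this sample whenever $B\le\min\{b_i,U\}$.

Markov's inequality gives $\Pr[B>b_i]\le1/16$. If $m_i\tau\le1/8$, then $\Pr[B>U]\le\Pr[B\ge1]\le1/8$. Otherwise $\mathbb EU\ge128\,\mathbb EB>16$, and Chebyshev's inequality for $U-B$ gives $\Pr[B>U]\le2/\mathbb EU\le1/8$. The trial therefore succeeds with probability at least $3/4-3/16>1/2$.

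By a union bound over the components and levels, with probability at least $1-\delta/2$ every heavy component is within $\epsilon$ of $\mathcal N_J$. In that case, some member of $\mathsf{Mix}(\mathcal N_J)$ is within $3\epsilon$ of $p$. Fact 1, applied with fresh examples and failure probability $\delta/2$, then gives error at most $7\epsilon$.

It remains to count the examples. Since $m_i\le2\Lambda/\epsilon$, the trials use $\rho\sum_iN_i=\tilde O(k\Lambda/\epsilon^2)$ of them. Moreover,
$$\ln|\mathcal N_J|\le\sum_{i=1}^J\big(\ln\rho+b_i\ln(1+m_iN_i)\big)=\tilde O(\Lambda).$$
By (2), the final selection also uses $\tilde O(k\Lambda/\epsilon^2)$ examples. ∎

Theorems 2 and 6 together show that $\tilde\Theta(kd/\epsilon^3)$ is the worst-case realizable sample complexity of mixtures over base classes with $m(t)=O(d/t^2)$.

## 5 Conclusion and Discussion

We determined the cost of forming mixtures under two assumptions on the base class. Under a dimension bound, the optimal factor is $2$, and the worst-case sample size is $\Theta((kd\log(k/\epsilon)+\log(1/\delta))/\epsilon^2)$. Under a bound of $O(d/\epsilon^2)$ on the sample complexity alone, mixing costs one extra power of $1/\epsilon$ in the worst case.

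Our sample size lower bounds concern the worst base class. They do not decide whether the factor $\log(k/\epsilon)$ is needed for Gaussians. It also remains open whether Theorem 6 has an agnostic version with the same sample size when the base learner is agnostic.

## References

Anders Aamand, Maryam Aliakbarpour, Justin Y. Chen, Sandeep Silwal, Ria Stevens, and Liang-Yu Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

Ishaq Aden-Ali, Hassan Ashtiani, and Christopher Liaw. Privately learning mixtures of axis-aligned Gaussians. In *NeurIPS*, 2021.

Hassan Ashtiani and Abbas Mehrabian. Some techniques in density estimation. arXiv:1801.04003, 2018.

Hassan Ashtiani, Shai Ben-David, and Abbas Mehrabian. Sample-efficient learning of mixtures. In *AAAI*, 2018.

Hassan Ashtiani, Shai Ben-David, Nicholas J. A. Harvey, Christopher Liaw, Abbas Mehrabian, and Yaniv Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 67(6), 2020.

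Shai Ben-David, Alex Bie, Clément L. Canonne, Gautam Kamath, and Vikrant Singhal. Private distribution learning with public data: The view from sample compression. In *NeurIPS*, 2023a.

Shai Ben-David, Alex Bie, Gautam Kamath, and Tosca Lechner. Distribution learnability and robustness. In *NeurIPS*, 2023b.

Stéphane Boucheron, Olivier Bousquet, and Gábor Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

Olivier Bousquet, Daniel Kane, and Shay Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

Olivier Bousquet, Mark Braverman, Klim Efremenko, Gillat Kol, and Shay Moran. Statistically near-optimal hypothesis selection. In *FOCS*, 2021.

Siu-On Chan, Ilias Diakonikolas, Rocco A. Servedio, and Xiaorui Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In *NeurIPS*, 2014.

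Spencer Compton and Jerry Li. Density estimation for Hellinger via minimum-distance estimators: Mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.

Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Approximately stable committee selection. In *STOC*, 2020.

Satyen Kale, Amirreza Shaeiri, and Kunal Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

Alexandre Lecestre. Robust estimation in finite mixture models. *ESAIM: Probability and Statistics*, 27, 2023.

John Nash. Non-cooperative games. *Annals of Mathematics*, 54(2), 1951.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

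Changlong Wu, Ananth Grama, and Wojciech Szpankowski. No free lunch: Fundamental limits of learning non-hallucinating generative models. arXiv preprint, 2024.

Yannis G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.

Liang-Yu Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

## A Hypothesis Selection with Factor Two

We prove the improper part of Fact 1, allowing $p$ to have no density. The result is known, as credited in Section 2.

*Proof.* Let $g_1,\dots,g_N$ be the densities, with $N\ge2$, and let $\lambda$ be a probability vector on $[N]$. For $u\in(0,1)$, let $Q_u(x)$ be the smallest $y$ with $\lambda\{i:g_i(x)\le y\}\ge u$.

The function $\varphi(u)=\int Q_u\,d\mu$ is bounded, nondecreasing and left-continuous, and $\int_0^1\varphi(u)\,du=1$. So there is $u\in(0,1)$ with $\varphi(u)\le1\le\varphi(u+)$. Some convex combination $h$ of $Q_u$ and $Q_{u+}$ is therefore a density. At every $x$ it satisfies
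$$\lambda\{i:g_i(x)>h(x)\}\le1-u\le\lambda\{i:g_i(x)\ge h(x)\}.$$

Let $a_i(x)=1$ if $g_i(x)>h(x)$, and $a_i(x)=0$ if $g_i(x)<h(x)$. Give the tied indices a common value in $[0,1]$ such that $\sum_i\lambda_ia_i(x)=1-u$. Put $\gamma_i(x)=a_i(x)-\int a_ih\,d\mu\in[-1,1]$. Then $\sum_i\lambda_i\gamma_i(x)=0$ for all $x$, and
$$\mathsf{TV}(g_i,h)=\int a_i(g_i-h)\,d\mu\le\mathsf{TV}(g_i,p)+\mathbb E_{X\sim p}[\gamma_i(X)].\tag{10}$$

In round $t=1,\dots,n$, apply this construction to the weights
$$\lambda_{t,i}\propto\exp\Big(\eta\sum_{s<t}\gamma_{s,i}(X_s)\Big),\qquad\eta=\sqrt{2\ln(N)/n},$$
and call the resulting functions $h_t$ and $\gamma_{t,i}$. By Hoeffding's lemma, the sum of the unnormalized weights grows by a factor of at most $e^{\eta^2/2}$ in each round. Hence $\sum_t\gamma_{t,i}(X_t)\le\sqrt{2n\ln N}$ for every $i$.

Let $g_i$ be the density closest to $p$, and output $\hat p=\frac1n\sum_th_t$. By (10), convexity and the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
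$$\mathsf{TV}(g_i,\hat p)\le\mathsf{opt}+\sqrt{\frac{2\ln N}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
The triangle inequality then gives $\mathsf{TV}(p,\hat p)\le2\,\mathsf{opt}+\epsilon$ for $n=O(\log(N/\delta)/\epsilon^2)$. ∎
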